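\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Regularization Thresholds for the\\ Stability of the Mixed Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed Newton method with a constant regularizer is known to be attracted by minima with positive definite Hessian. We remove the non-degeneracy assumption and allow the regularizer to vary and to vanish like a power $\delta$ of the gradient norm. If the mixed Hessian is invertible and $\delta\le1$, then a critical point is stable if and only if it is a local minimum, however degenerate and whether isolated or not. For a singular mixed Hessian, strict minima are stable if $\delta\le\frac12$, and all minima are stable if $\delta=0$. Examples show that each of the three thresholds is sharp. In particular, a unique global minimum can be unstable for the unregularized method.
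\end{abstract}

\section{Introduction}

This paper determines how much regularization the mixed Newton method (MNM) needs in order to be stable at every local minimum. We begin with the method and with what is known about it.

Let $g=(g_0,\dots,g_{m-1})$ be a holomorphic map on a domain in $\mathbb C^n$, with Jacobian matrix $g'$. The objective, its Wirtinger gradient and its mixed Hessian are
\[
f(z)=\sum_{j=0}^{m-1}|g_j(z)|^2,\qquad r=\frac{\partial f}{\partial\bar z}=(g')^*g,\qquad B=\frac{\partial^2f}{\partial\bar z\partial z}=(g')^*g'.
\]
Given Hermitian matrices $P_k\succeq0$, we consider the iteration
\begin{equation}\label{iter}
z^{k+1}=z^k-\big(B(z^k)+P_k\big)^{-1}r(z^k),
\end{equation}
with $z^{k+1}=z^k$ if $r(z^k)=0$. There is no line search. The choice $P_k=0$ is the MNM of Bakhurin et al.~\cite{Bakhurin}, and a constant $P_k=P\succ0$ gives the regularized method of Yudin et al.~\cite{Yudin}. Their results can be stated together as follows.

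\begin{theorem}[\cite{Bakhurin,Yudin}]\label{known}
Let $\hat z$ be a critical point of $f$ and let $P_k=P$, where either $P\succ0$, or $P=0$ and $B(\hat z)\succ0$. The linearization of \eqref{iter} at $\hat z$ has spectral radius less than $1$ if and only if the real Hessian of $f$ at $\hat z$ is positive definite. It has spectral radius greater than $1$ if and only if this Hessian has a negative eigenvalue.
\end{theorem}

Two matters are left open. First, the linearization does not decide stability when the Hessian is positive semi-definite and singular, as it is at every non-isolated minimum. This case is explicitly set aside in \cite{Bakhurin}. Second, a constant regularizer slows the method down (Remark~\ref{rate}), so one would like $P_k$ to vanish with the gradient.

We say that the regularization has \emph{order} $\delta\ge0$ if
\begin{equation}\label{order}
c_0\|r(z^k)\|^\delta I\preceq P_k\preceq C_0\|r(z^k)\|^\delta I
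\end{equation}
for fixed constants $0<c_0\le C_0$. The constants are arbitrary, and within these bounds $P_k$ may be chosen in any way. Given a class of admissible regularizers, a critical point $\hat z$ is called
\begin{itemize}
\item \emph{stable}, if for every neighborhood $U$ of $\hat z$ all admissible sequences starting close enough to $\hat z$ stay in $U$;
\item \emph{asymptotically stable}, if in addition all admissible sequences starting close enough to $\hat z$ converge to $\hat z$;
\item \emph{repulsive}, if there are a neighborhood $U$ and starting points arbitrarily close to $\hat z$ from which every admissible sequence leaves $U$.
\end{itemize}
Theorems~\ref{general}, \ref{main} and \ref{sharp} below establish the following thresholds.

\begin{center}
\begin{tabular}{ll}
\toprule
Class of points & Stable for every $f$ if and only if\\
\midrule
all local minima & $\delta=0$\\
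strict local minima & $\delta\le1/2$\\
local minima with $B(\hat z)\succ0$ & $\delta\le1$\\
\bottomrule
\end{tabular}
\end{center}

Conversely, every critical point that is not a local minimum is repulsive, both for constant $P\succ0$ and in the case $B(\hat z)\succ0$, $0<\delta\le1$. In these two settings the dichotomy of Theorem~\ref{known} thus extends to all critical points.

\medskip

Stability of degenerate analytic minima is known for gradient flows \cite{AK} and for methods with sufficient descent \cite{AMA,RB}. Our treatment of $\delta=0$ is that argument, based on the \L ojasiewicz inequality, once descent has been verified. Regularization by a power of the gradient norm is used for the full Newton method on convex problems in \cite{Polyak,Mishchenko}. Iteration \eqref{iter} is a Levenberg--Marquardt method, and for such methods vanishing damping has been analyzed under error bounds \cite{YF,BGS}. We assume neither convexity nor an error bound.

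The main difficulty lies in the range $\frac12<\delta\le1$, where the objective need not decrease. When $B\succ0$, the complex structure pairs each eigenvalue $1$ of the linearized MNM with an eigenvalue $-1$. The iterates then oscillate, and the oscillation causes a drift. A similar mechanism was described for gradient descent at the edge of stability in \cite{DNL}. We show that for $\delta\le1$ the drift can never overcome the descent, while for $\delta>1$ it can.

\section{Mixed Newton method with variable regularization}

Throughout we place the critical point at $\hat z=0$ and set $u=f-f(0)$. One step of \eqref{iter} is written as $z^+=z+\Delta$, with regularizer $P$. The symbols $O$ and $o$ refer to $z\to0$ and are uniform over the admissible regularizers. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

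Let $H=H(z)$ be the real differential of $r$. Then $Hv=Bv+A\bar v$ with $A=\sum_jg_j\overline{g_j''}$. The quadratic form $H[v]=\re v^*Hv$ is one half of the real Hessian of $f$, and
\begin{equation}\label{pair}
H[v]+H[iv]=2v^*Bv.
\end{equation}
Let $f_3$ be the cubic term of the Taylor series of $f$ at $0$. For small $z$ and $\Delta$ we have
$u(z^+)=u(z)+2\re r^*\Delta+H[\Delta]+f_3(\Delta)+o(\|\Delta\|^3)$.
Inserting $r=-(B+P)\Delta$ and \eqref{pair} gives
\begin{equation}\label{step}
u(z^+)=u(z)-2\Delta^*P\Delta-H[i\Delta]+f_3(\Delta)+o(\|\Delta\|^3).
\end{equation}

We use three standard tools. Since $u$ is real analytic, the inequalities of \L ojasiewicz \cite{Loj} and Bochnak--\L ojasiewicz \cite{BL} hold near $0$:
\begin{equation}\label{loj}
|u(z)|^\vartheta\le C\|r(z)\|,\qquad |u(z)|\le C\|z\|\,\|r(z)\|.
\end{equation}
Here $\vartheta<1$, and we may take $\vartheta\ge\frac23$. In particular, $u=o(\|r\|)$.

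Next, for nonnegative numbers $V_k,D_k$,
\begin{equation}\label{length}
V_{k+1}\le V_k-cD_k^2,\quad V_k^\vartheta\le CD_k\quad(0\le k\le k_1)\qquad\Longrightarrow\qquad\sum_{k=0}^{k_1}D_k\le C'V_0^{1-\vartheta},
\end{equation}
with $C'$ independent of $k_1$. Indeed, concavity gives $V_k^{1-\vartheta}-V_{k+1}^{1-\vartheta}\ge(1-\vartheta)cD_k/C$.

Finally, for unit vectors $v$ and small $\tau>0$, Taylor's formula gives
\begin{equation}\label{second}
2\tau^2H(z)[v]\ge u(z+\tau v)+u(z-\tau v)-2u(z)-C\tau^4.
\end{equation}
If $0$ is a local minimum, we take $\tau=u(z)^{1/4}$, or let $\tau\to0$ if $u(z)=0$, and obtain
\begin{equation}\label{curv}
H(z)[v]\ge-C\sqrt{u(z)}\,\|v\|^2\qquad\text{for all }v.
\end{equation}
This kind of estimate for nonnegative functions is familiar from \cite{FP}.

\paragraph{Order zero.}
Let $\delta=0$ and $H(0)\succeq0$. Then $\|\Delta\|\asymp\|r\|$ and $H[i\Delta]\ge-o(\|\Delta\|^2)$. Hence \eqref{step} yields
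\begin{equation}\label{descent}
u(z^+)\le u(z)-c\|r(z)\|^2
\end{equation}
on a small ball $U$ around $0$.

Suppose that $0$ is a local minimum. Apply \eqref{length} with $V_k=u(z^k)$ and $D_k=\|r(z^k)\|$. Up to and including a first exit from $U$, the path has length at most $Cu(z^0)^{1-\vartheta}$. For $z^0$ close to $0$ there is therefore no exit, and the sequence converges to a critical point. By \eqref{loj} this point has $u=0$, so it is a local minimum.

If $0$ is not a local minimum, start at any point of $U$ with $u(z^0)<0$. As long as the sequence stays in $U$, we have $u(z^k)\le u(z^0)$, so $\|r(z^k)\|$ is bounded away from zero by \eqref{loj}. By \eqref{descent} the sequence must leave $U$.

\paragraph{Negative curvature.}
Suppose that $H(0)$ has a negative eigenvalue and that
\begin{equation}\label{lin}
z^+=\big(I-G^{-1}H(0)\big)z+o(\|z\|)
\end{equation}
for a fixed Hermitian $G\succ0$. For constant $P$ this holds with $G=B(0)+P$. The linear part is self-adjoint for the product $\re v^*Gw$ and has an eigenvalue greater than $1$. Split $z=z_u+z_c$ according to the eigenvalues of modulus $>1$ and $\le1$. Near $0$ the cone $\|z_u\|_G\ge\|z_c\|_G$ is invariant, and in it $\|z_u\|_G$ grows by a fixed factor greater than $1$ at each step. Thus $0$ is repulsive.

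\paragraph{Order up to one half.}
Now let $0$ be a local minimum, and assume only
\begin{equation}\label{half}
c_0\|r(z^k)\|^{1/2}I\preceq P_k\preceq C_0I.
\end{equation}
From $\|g'(z)\Delta\|^2+\Delta^*P\Delta\le\|r\|\|\Delta\|$ we get $\|\Delta\|\le\|r\|^{1/2}/c_0$ and $\|g'(z)\Delta\|=O(\|r\|^{3/4})$. Consequently $\|g'(0)\Delta\|=o(\|r\|^{1/2})$.

If $g'(0)v=0$, then $H(0)[v]=0$ by \eqref{pair} and $H(0)\succeq0$. Minimality along the line $\mathbb Rv$ then forces $f_3(v)=0$. Therefore
\[
|f_3(\Delta)|\le C\|g'(0)\Delta\|\,\|\Delta\|^2=o(\|r\|^{1/2})\|\Delta\|^2.
\]
By \eqref{curv} and \eqref{loj}, the term $-H[i\Delta]$ has an upper bound of the same form, and so does the remainder in \eqref{step}. Since $\|\Delta\|\ge c\|r\|$, we arrive at
\[
u(z^+)\le u(z)-\Delta^*P\Delta\le u(z)-c\|r\|^{5/2}.
\]
Let the minimum be strict, with $u>0$ for $0<\|z\|\le\rho_1$. For small $\rho$, a step from $\|z\|<\rho$ lands in $\|z\|\le\rho_1$. Hence a sequence with $\|z^0\|<\rho$ and $u(z^0)<\min_{\rho\le\|z\|\le\rho_1}u$ stays in the ball of radius $\rho$. Along it $r\to0$, so $u\to0$ and $z^k\to0$.

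A non-strict minimum is a limit of other fixed points and cannot be asymptotically stable. Both classes considered here contain the constant regularizer $C_0I$ near $0$. This proves the following theorem.

\begin{theorem}\label{general}
Let $\hat z$ be an arbitrary critical point of $f$.
\begin{enumerate}
\item[(a)] For regularization of order $0$, the point $\hat z$ is stable if and only if it is a local minimum. In that case all sequences starting near $\hat z$ converge to local minima. Otherwise $\hat z$ is repulsive for every constant $P\succ0$.
\item[(b)] For the class \eqref{half}, the point $\hat z$ is asymptotically stable if and only if it is a strict local minimum. In particular, strict local minima are asymptotically stable for every order $\delta\le\frac12$.
\end{enumerate}
\end{theorem}

\section{Critical points with invertible mixed Hessian}

In this section $B(0)\succ0$ and the regularization has order $0<\delta\le1$. Set $X=B^{-1}r$ and $M=B^{-1}H$. Then
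\begin{equation}\label{XE}
z^+=z-X(z)+EX(z),\qquad E=(B(z)+P)^{-1}P,\qquad dX=M+O(\|X\|).
\end{equation}
In particular \eqref{lin} holds with $G=B(0)$, so $0$ is repulsive if $H(0)$ has a negative eigenvalue. From now on we assume $H(0)\succeq0$.

The $\mathbb R$-linear operator $M(z)$ is self-adjoint for $\langle v,w\rangle_z=\re v^*B(z)w$ and satisfies $M(iv)=i(2v-Mv)$. Its spectrum is therefore symmetric about $1$ and lies in $[-\kappa,2+\kappa]$, where
\[
\kappa(z)=\max\{0,-\lambda_{\min}(M(z))\}=O(\|z\|).
\]
Let $\Pi_0(z),\Pi_1(z),\Pi_2(z)$ be the spectral projectors for the eigenvalues that tend, as $z\to0$, to $0$, to points of $(0,2)$, and to $2$, respectively. They are analytic in $z$, and some of them may vanish. Put $\mathcal N=\ker H(0)$.

\paragraph{Adapted coordinates.}
Consider, near $0$, the set
\[
\Sigma=\{p:\ (I-\Pi_0(p))X(p)=0\}.
\]
This is an approximate slow manifold of the kind used by Maas and Pope \cite{MP}. The differential of its defining equations is $(I-\Pi_0)M+O(\|X\|)$, and $M$ is uniformly invertible on $\ker\Pi_0$. Hence $\Sigma$ is an analytic manifold tangent to $\mathcal N$ at $0$, and $T_p\Sigma$ is within $O(\|X(p)\|)$ of the range of $\Pi_0(p)$.

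By the inverse function theorem, every $z$ near $0$ has a unique local representation
\[
z=p+v,\qquad v=s+b,\qquad p\in\Sigma,\quad s\in\operatorname{ran}\Pi_1(p),\quad b\in\operatorname{ran}\Pi_2(p).
\]
We write $|\cdot|$ for the norm of $\langle\cdot,\cdot\rangle_p$. Using smooth orthonormal frames along $\Sigma$, we identify $s$ and $b$ with their coordinate vectors. Set
\[
a=X(p)\in\operatorname{ran}\Pi_0(p),\qquad h=|a|+|v|,\qquad\lambda=h^\delta\ge h.
\]
From here on $M$, $\Pi_j$ and $\kappa$ are evaluated at $p$. The differential of $z\mapsto p$ at a point of $\Sigma$ is the projection onto $T_p\Sigma$ along $\ker\Pi_0$. Thus at such a point the differentials of the coordinates $p,s,b$ equal $\Pi_0,\Pi_1,\Pi_2$ up to $O(|a|)$.

Expanding at $p$ gives
\[
X(z)=a+Mv+\tfrac12d^2X(0)(v,v)+O(|a||v|)+o(|v|^2).
\]
Since $a\perp Mv$, we have $\|r(z)\|\asymp h$. So the eigenvalues of $P$ are $\asymp\lambda$, and $E=B(p)^{-1}P+o(\lambda)$. By \eqref{XE},
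\[
z^+-p=-a+(I-M)v+EX(z)-\tfrac12d^2X(0)(v,v)+O(|a||v|)+o(|v|^2).
\]
We insert this into the second-order Taylor expansions of the coordinate functions at $p$. Up to $o(|b|)+O(|a|+|s|)$, the vectors $v$, $X(z)$ and $z^+-p$ equal $b$, $2b$ and $-b$. The coordinates of $z^+$ are therefore
\begin{align}
p^+&=p-a+O(\lambda h),\label{pplus}\\
s^+&=(I-M)s+O(\lambda h),\label{splus}\\
b^+&=-(Y-2\Pi_2E)b+Q(b)+\mathcal R.\label{bplus}
\end{align}
Here $Y$ is the restriction of $M-I$ to $\operatorname{ran}\Pi_2$. The map $Q$ is a fixed homogeneous quadratic map, formed from the second derivatives at $0$ of $X$ and of the coordinate $b$. The symbol $\mathcal R$ stands for any term of size $o(\lambda|b|)+O(\lambda(|a|+|s|))$.

\paragraph{The amplitude of the oscillation.}
We have $Y=I+o(1)$ and $\|Y\|\le1+\kappa$. Moreover $\|E\|=O(\lambda)$ and $\langle w,Ew\rangle_p\ge c\lambda|w|^2$ for all $w$. Expanding the square of the norm gives
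\[
\|Y-2\Pi_2E\|\le1+\kappa-c\lambda\qquad\text{on }\operatorname{ran}\Pi_2.
\]
For $\delta=1$ the term $Q(b)$ may exceed this damping. It is even in $b$, however, and can be removed by the substitution $\tilde b=b-\frac12Q(b)$. Indeed, \eqref{bplus} gives $Q(b^+)=Q(b)+\mathcal R$, and so $\tilde b^+=-(Y-2\Pi_2E)\tilde b+\mathcal R$. Together with \eqref{splus} this yields, for some $\theta<1$,
\[
|\tilde b^+|\le(1+\kappa-c\lambda)|\tilde b|+C\lambda(|a|+|s|),\qquad
|s^+|\le\theta|s|+C\lambda(|a|+|s|+|\tilde b|).
\]
With these constants put $\beta=|\tilde b|+\frac{c}{2C}|s|$, so that $\beta\asymp|v|$. Since $\lambda\to0$, we get $\beta^+\le(1+\kappa-c\lambda)\beta+C\lambda|a|$ with new constants. If $|a|$ is smaller than a small fixed multiple of $\beta$, the damping absorbs the last term. Otherwise $\lambda\le C|a|^\delta$. In both cases
\begin{equation}\label{beta}
\beta^+\le(1+\kappa)\beta-c\beta^{1+\delta}+C|a|^{1+\delta}.
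\end{equation}

\paragraph{A Lyapunov function.}
Young's inequality applied to $\kappa\beta$ turns \eqref{beta} into
\[
\beta^+\le\beta-2c\beta^{1+\delta}+e,\qquad e=C\big(\kappa^{1+1/\delta}+|a|^{1+\delta}\big).
\]
If $e\le c\beta^{1+\delta}$, then $(\beta^+)^{2+\delta}\le\beta^{2+\delta}-c\beta^{2+2\delta}$. Otherwise both $\beta^{2+2\delta}$ and $(\beta+e)^{2+\delta}-\beta^{2+\delta}\le3e(\beta+e)^{1+\delta}$ are $O(e^2)$. Hence in all cases
\[
(\beta^+)^{2+\delta}\le\beta^{2+\delta}-c\beta^{2+2\delta}+C\kappa^{2+2/\delta}+C|a|^{2+2\delta}.
\]
On the other hand, $du(p)=2\langle a,\cdot\rangle_p$ and $H(p)[a]=o(|a|^2)$. So \eqref{pplus} gives
\[
u(p^+)\le u(p)-2|a|^2+o(|a|^2)+C|a|\lambda h+C(\lambda h)^2\le u(p)-|a|^2+C\beta^{2+2\delta}.
\]
For a sufficiently large constant $K$ define
\[
V=u(p)+K\beta^{2+\delta},\qquad D=|a|+\beta^{1+\delta}.
\]
Combining the last two estimates and using \eqref{pplus} once more, we obtain near $0$
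\begin{equation}\label{lyap}
V^+\le V-cD^2+C\kappa^{2+2/\delta},\qquad\|p^+-p\|\le CD.
\end{equation}

\paragraph{Local minima.}
Let $0$ be a local minimum. By \eqref{curv} and \eqref{loj}, $\kappa^2\le Cu(p)=o(|a|)$. Since $\delta\le1$,
\[
\kappa^{2+2/\delta}\le\kappa^4=o(D^2).
\]
This comparison is the source of the threshold $\delta=1$. It gives $0\le V^+\le V-cD^2$. We also have $V^\vartheta\le CD$, by \eqref{loj} and $(2+\delta)\vartheta\ge1+\delta$.

Let $U$ be a small ball around $0$. By \eqref{length}, up to and including a first exit from $U$,
\[
\|p_k-p_0\|\le CV_0^{1-\vartheta},\qquad\|z^k-p_k\|\le C\beta_k\le CV_0^{1/(2+\delta)}.
\]
As $p_0\to0$ and $V_0\to0$ when $z^0\to0$, there is no exit for $z^0$ close to $0$. Then $\sum_kD_k<\infty$, so $p_k$ converges, $a_k\to0$ and $\beta_k\to0$. Thus $z^k$ converges to a critical point, which is a local minimum by \eqref{loj}.

\paragraph{Other critical points.}
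Suppose that $0$ is not a local minimum. The function $\min_{\|z\|\le\rho}u$ of $\rho>0$ is negative and subanalytic, hence $\asymp-\rho^l$ for some rational $l$ (see the Appendix). If $f_3$ does not vanish identically on $\mathcal N$, then $l=3$. If it does, then $l\ge4$, because $u\ge c\|w\|^2-C\|w\|\|z\|^2-C\|z\|^4$, where $w$ is the component of $z$ orthogonal to $\mathcal N$.

\emph{Case 1: $l\ge4$ or $\delta<1$.} Fix an irrational $\nu\in(l,l+1)$, requiring also $\nu<2+1/\delta$ if $l=3$. Write $\rho=\|p\|$ and consider the region
\[
\Omega=\{z:\ V\le-\rho^\nu,\ V<0\}.
\]
It contains points arbitrarily close to $0$. To see this, take a small $z=p+v\ne0$ with $u(z)\le-c\|z\|^l$. Since $a\perp v$, we have $u(z)=u(p)+H(p)[v]+O(|v|^3)\ge u(p)$. Also $\|p\|\le C\|z\|$. Hence the point $p$ itself, at which $\beta=0$, lies in $\Omega$.

In $\Omega$ we have $u(p)\le-\rho^\nu$, so $D\ge c\rho^{\nu-1}$ by \eqref{loj}. If $l\ge4$, then \eqref{second} at $p$ with $\tau=\rho^{l/4}\le\rho$ gives $\kappa\le C\rho^{l/2}$, and thus $\kappa^{1+1/\delta}\le C\rho^l$. If $l=3$, then $\kappa^{1+1/\delta}\le C\rho^{1+1/\delta}$. By the choice of $\nu$, in both cases $\kappa^{1+1/\delta}=o(D)$. Now \eqref{lyap} gives
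\[
V^+\le V-cD^2,\qquad(\rho^+)^\nu\le\rho^\nu+C(\rho^{\nu-1}D+D^\nu).
\]

We claim that $z^+\in\Omega$ whenever $z\in\Omega$ is small. If $D\ge C_1\rho^{\nu-1}$ for a large constant $C_1$, this follows by adding the two inequalities, since $\nu>3$. Otherwise $\rho\|r(p)\|\le C\rho^\nu\le C|u(p)|$, and Lemma~\ref{gap} of the Appendix gives $u(p)<-4\rho^\nu$. In addition $\beta^{2+\delta}\le D^{3/2}=o(\rho^\nu)$ and $\rho^+=\rho(1+o(1))$. Hence $V^+\le V\le-3\rho^\nu\le-(\rho^+)^\nu$, which proves the claim.

A sequence that starts in $\Omega$ and stays near $0$ would satisfy $u(p_k)\le V_0<0$. By \eqref{loj}, $D_k$ would be bounded away from zero, and $V_k$ would tend to $-\infty$. This is impossible, so $0$ is repulsive.

\emph{Case 2: $l=3$ and $\delta=1$.} Here the error term in \eqref{lyap} can be as large as the decrease, and we use \eqref{beta} directly. Equip $\mathcal N$ with $\langle\cdot,\cdot\rangle_0$, and put $\varphi=\frac12f_3|_{\mathcal N}$ and $x=\Pi_0(0)p$. Then $p=x+O(|x|^2)$. For unit vectors $w\in\mathcal N$,
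\[
\langle a,w\rangle_p=d\varphi(x)w+O(|x|^3),\qquad H(p)[w+O(|x|)]=d^2\varphi(x)(w,w)+O(|x|^2).
\]
The range of $\Pi_0(p)$ is within $O(|x|)$ of $\mathcal N$. Hence $a=\nabla\varphi(x)+O(|x|^3)$, and the small eigenvalues of $M(p)$ agree with those of $\nabla^2\varphi(x)$ up to $O(|x|^2)$.

Let $\omega$ minimize $\varphi$ on the unit sphere of $\mathcal N$, and let $\gamma=-3\varphi(\omega)>0$. Homogeneity and the optimality conditions give
\[
\nabla\varphi(\omega)=-\gamma\omega,\qquad\nabla^2\varphi(\omega)\omega=-2\gamma\omega,\qquad\nabla^2\varphi(\omega)\succeq-\gamma I\ \text{ on }\omega^\perp.
\]
Write $x=t\omega+\xi$ with $\xi\perp\omega$, and consider the region
\[
t>0,\qquad|\xi|\le t^{3/2},\qquad\beta\le t^2+t^{9/4}.
\]
It contains points arbitrarily close to $0$. In it $h=O(t^2)$ and $\kappa\le2\gamma t+O(t^{3/2})$. By \eqref{pplus} and \eqref{beta},
\begin{align*}
t^+&=t+\gamma t^2+O(t^3),\\
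|\xi^+|&\le t^{3/2}+\gamma t^{5/2}+O(t^3),\\
\beta^+&\le t^2+t^{9/4}+2\gamma t^3+2\gamma t^{13/4}+O(t^{7/2}).
\end{align*}
The bounds defining the region become
\begin{align*}
(t^+)^{3/2}&=t^{3/2}+\tfrac32\gamma t^{5/2}+O(t^{7/2}),\\
(t^+)^2+(t^+)^{9/4}&=t^2+t^{9/4}+2\gamma t^3+\tfrac94\gamma t^{13/4}+O(t^4).
\end{align*}
So the region is invariant while $t$ is below a fixed small number, and $t$ grows by at least $\gamma t^2/2$ per step. Again $0$ is repulsive.

All cases are now covered, and we have our main result.

\begin{theorem}\label{main}
Let $\hat z$ be a critical point of $f$ with $B(\hat z)\succ0$, and let the regularization have order $0<\delta\le1$, with arbitrary constants in \eqref{order}. If $\hat z$ is a local minimum, then it is stable, and every sequence starting near $\hat z$ converges to a local minimum. If $\hat z$ is not a local minimum, then it is repulsive.
\end{theorem}

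\begin{remark}\label{rate}
At a minimum with $H(0)\succ0$ we have $B(0)\succ0$ by \eqref{pair}. For $\delta>0$ the linear part of the iteration is that of the MNM, with spectral radius $1-\min_{v\ne0}H[v]/v^*Bv$. A constant $P\succ0$ produces the strictly larger eigenvalue $1-\min_{v\ne0}H[v]/v^*(B+P)v$. If moreover $g(0)=0$, then $M(0)=I$ and $z^+=EX(z)+O(\|z\|^2)$, where $\|EX(z)\|\asymp\|z\|^{1+\delta}$. Convergence is then at least quadratic exactly when $\delta\ge1$.
\end{remark}

\section{Examples of unstable minima}

We now show that none of the three thresholds can be raised, even for the scalar rule
\begin{equation}\label{scalar}
P_k=\lambda_kI,\qquad\lambda_k=c_0\|r(z^k)\|^\delta.
\end{equation}
The examples use the identity $|\cos\psi|^2+|\sin\psi|^2=\cosh(2\im\psi)$. This is the penalty of \cite{Yudin}, applied to a polynomial $\psi$ in place of a coordinate. If $F_i$ and $\psi_j$ are entire functions with real coefficients, then
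\begin{equation}\label{form}
f=\sum_i|F_i|^2+\sum_j\cosh(2\im\psi_j)
\end{equation}
is an objective of the required form. At real points
\[
r=\sum_iF_i\nabla F_i,\qquad B=\sum_i\nabla F_i\nabla F_i^\top+\sum_j\nabla\psi_j\nabla\psi_j^\top,
\]
so $\mathbb R^n$ is invariant under the iteration. We exhibit real escaping sequences. In this section $\lambda$ denotes the current value of $\lambda_k$.

\begin{example}[$\delta>0$, a non-strict minimum]\label{ex0}
Choose an integer $N$ with $(2N-1)\delta>2$. In the variables $(x,t)$ take $F=t^Ne^x$ and $\psi=t$. The origin is a global minimum of \eqref{form}.

At a real point with $t>0$ we have $B+\lambda I=\Lambda+\nabla F\nabla F^\top$, where $\Lambda=\operatorname{diag}(\lambda,1+\lambda)$ and $\nabla F=F\cdot(1,N/t)$. The step is a negative multiple of $\Lambda^{-1}\nabla F$, so both coordinates decrease. Start at $(0,t_0)$ with $t_0>0$ small. For $-1\le x\le0$ and $0<t\le t_0$ we have $\lambda=O(t^{(2N-1)\delta})=o(t^2)$, and hence
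\[
|\Delta_t|\le\frac{N\lambda}{t}|\Delta_x|\le\frac{t_0}2|\Delta_x|.
\]
If $x$ never fell below $-1$, then $t\ge t_0/2$ would hold throughout. The monotone sequence would converge to a fixed point with $t>0$, and there is none. So $x$ falls below $-1$, however small $t_0$ is.
\end{example}

\begin{example}[$\frac12<\delta\le1$, a strict minimum]\label{exhalf}
Put $\mu=2/\delta-1\in[1,3)$. For a large integer $L$ let
\[
J=\lceil(\mu L+2)/3\rceil,\qquad q=\mu L-1-J,\qquad j=\lfloor q\rfloor+1.
\]
Then
\begin{equation}\label{exps}
4\le J\le L-2,\qquad J+1\le q\le2J-3,\qquad(L+1+J+q)\delta=2L.
\end{equation}
The bound $J\le L-2$ is where $\delta>\frac12$ is used. In the variables $(x,y,t)$ take
\begin{gather*}
F_1=t^{L+J}+\tfrac32t^{L-J}x^2,\qquad F_2=t^{L+1}(x+t^j)+t^Jy,\qquad F_3=x^{2L},\qquad F_4=y^{2L},\\
\psi_1=y,\qquad\psi_2=\frac{t^{L+1}}{L+1}-t^Lx.
\end{gather*}
The origin is the only global minimum of \eqref{form} in $\mathbb C^3$. The variable $x$ will oscillate. The term $F_2$ makes the damping differ between the two half-periods, and $\psi_2$ converts this difference into growth of $t$.

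Let $\xi_0=c_0^{-1/\delta}$. Consider real points with $t>0$ small, $|y|\le t^{L+J}$ and $x=t^q\xi$, where $\xi$ lies in a small fixed neighborhood of $\pm\xi_0$. Put $\varepsilon=t^{j-q}$, so that $t\le\varepsilon=o(1)$, and put $\ell=c_0|\xi+\varepsilon|^\delta$. By \eqref{exps},
\begin{align*}
F_1&=t^{L+J}(1+O(t^2)),&\nabla F_1&=\big(3t^{L-J+q}\xi,\ 0,\ O(t^{L+J-1})\big),\\
F_2&=t^{L+1+q}(\xi+\varepsilon+O(t^2)),&\nabla F_2&=\big(t^{L+1},\ t^J,\ O(t^{L+q})\big),
\end{align*}
and $\nabla\psi_2=t^L(-1,0,1+O(t^2))$. The terms $F_3,F_4$ contribute only to the remainders. It follows that
\[
r_x=t^{2L+q}(3\xi+O(t^2)),\qquad r_y=t^{L+1+J+q}(\xi+\varepsilon+O(t^2)),\qquad r_t=O(t^{2L+q+2}).
\]
Thus $\|r\|=|r_y|(1+O(t^2))$ and $\lambda=t^{2L}(\ell+O(t^2))$.

The $(y,y)$ entry of $B+\lambda I$ is $1+o(1)$, the other entries in its row are $O(t^{L+1+J})$, and the $(x,t)$ block is
\[
t^{2L}\left[\begin{pmatrix}1+\ell&-1\\-1&1+\ell\end{pmatrix}+O(t^2)\right].
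\]
Eliminating $\Delta_y$ and setting $\alpha(\ell)=3(\ell+1)/(\ell(\ell+2))$, we find
\begin{equation}\label{exstep}
\Delta_x=t^q\big(-\alpha(\ell)\xi+O(t^2)\big),\qquad
\Delta_t=t^q\Big(-\frac{\alpha(\ell)\xi}{1+\ell}+O(t^2)\Big),\qquad
\Delta_y=O(t^{L+1+J+q}).
\end{equation}
In particular $t^+/t=1+O(t^2)$ and $\varepsilon^+=\varepsilon+O(t^2)$, and
\[
\xi^+=\Phi_\varepsilon(\xi)+O(t^2),\qquad\Phi_\varepsilon(\xi)=\xi\big(1-\alpha(c_0|\xi+\varepsilon|^\delta)\big).
\]

We have $\alpha(1)=2$ and $\alpha'(1)=-\frac53$. So $\Phi_0$ exchanges $\pm\xi_0$, and its derivative at these points is $-1+\frac53\delta$, of modulus at most $\frac23$. By the implicit function theorem, for small $\varepsilon$ the map $\Phi_\varepsilon$ has a two-cycle $\xi_\pm(\varepsilon)$ that depends smoothly on $\varepsilon$. Near this cycle $|\Phi_\varepsilon'|\le\frac34$.

Let $d=\xi_+-\xi_-$, $\sigma_\pm=|\xi_\pm+\varepsilon|$ and $\ell_\pm=c_0\sigma_\pm^\delta$. The cycle equations $\alpha(\ell_\pm)\xi_\pm=\pm d$ read
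\[
\sigma_\pm-\frac{d}{\alpha(c_0\sigma_\pm^\delta)}=\pm\varepsilon.
\]
For fixed $d$, the derivative of the left side with respect to $\sigma_\pm$ is close to $1-\frac56\delta>0$. Hence $\ell_+-\ell_-\ge c\varepsilon$.

Start at any small $t_0>0$, with $y=0$ and $\xi=\xi_+(\varepsilon)$. We argue by induction over pairs of steps, as long as $t$ is below a small number independent of $t_0$. By the contraction, $\xi$ stays alternately within $K_1t^2$ of $\xi_+(\varepsilon)$ and $\xi_-(\varepsilon)$, for a large constant $K_1$. For even $k$, \eqref{exstep} then gives
\[
t_{k+2}-t_k=t_k^q\Big(\frac d{1+\ell_-}-\frac d{1+\ell_+}+O(t_k^2)\Big)\ge ct_k^{q+1}.
\]
Over these two steps $t^{L+J}$ grows by at least $ct_k^{L+J+q}$, while $y$ changes by $O(t_k^{L+J+q+1})$. So $|y|\le\frac12t^{L+J}$ persists at even times, and $|y|\le t^{L+J}$ holds at odd times. This closes the induction. Therefore $t$ grows until it reaches the fixed number.
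\end{example}

\begin{example}[$\delta>1$, a strict minimum with $B\succ0$]\label{exone}
Choose an integer $N\ge2$ such that $j=2N-1$ satisfies $j\delta>2N$. In the variables $(x,t)$ let
\[
f=\cosh(2\re x)+\cosh\big(2\im(t+\tfrac12x^2)\big)+|x^2+t^{2N}|^2+|t^{2N}|^2.
\]
This has the form \eqref{form}, because $\cosh(2\re x)=|\cosh x|^2+|\sinh x|^2$. The origin is the only global minimum, and $B(0)=I$. We allow any scalar damping with $0\le\lambda\le C_0\|r\|^\delta$.

Consider real points near $0$ in the region $t>0$, $|x|\ge t^j$. There
\begin{gather*}
r_x=2x\big(1+t^{2N}+O(x^2)\big),\qquad r_t=2Nt^{2N-1}(x^2+2t^{2N})=O(tx^2),\\
B_{xx}=1+O(x^2),\qquad B_{xt}=x(1+o(1)),\qquad B_{tt}=1+o(1),
\end{gather*}
and $\lambda=O(|x|^\delta)$. Solving for the step gives
\[
x^+=-x\big(1+2t^{2N}+O(x^2+|x|^\delta)\big),\qquad t^+=t+2x^2(1+o(1)).
\]
If $|x|\ge2t^j$, then $(t^+)^j\le(1+o(1))|x|/2\le|x^+|$. If $t^j\le|x|\le2t^j$, then $|x|^\delta$ and $x^2/t$ are $o(t^{2N})$, so
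\[
|x^+|/|x|\ge1+t^{2N}\ge(t^+/t)^j.
\]
The region is thus invariant near $0$, and in it $t^+\ge t+t^{2j}$. Every sequence starting in it leaves a fixed neighborhood of the origin.
\end{example}

The three examples together prove the following statement.

\begin{theorem}\label{sharp}
Let $c_0>0$ and consider the rule \eqref{scalar}.
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is an objective with a repulsive global minimum.
\item[(b)] For every $\delta>\frac12$ there is an objective whose unique global minimum is repulsive.
\item[(c)] For every $\delta>1$, and also for the unregularized MNM, there is an objective whose unique global minimum is repulsive and has an invertible mixed Hessian.
\end{enumerate}
\end{theorem}

\begin{remark}
The instability is not confined to real starting points. The iteration map for \eqref{scalar} is continuous away from critical points, and leaving a closed ball in finitely many steps is an open condition. So there are open subsets of $\mathbb C^n$, arbitrarily close to the minimum, from which the iterates escape.
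\end{remark}

\section{Conclusions}

We extended the stability theorem for the regularized mixed Newton method from non-degenerate critical points to all critical points. For every constant regularizer $P\succ0$, the stable points are exactly the local minima.

The regularizer may also vary and vanish, but only up to a definite order. This order is $0$ for general minima, $\frac12$ for strict minima, and $1$ when the mixed Hessian is invertible. In the last case $\delta=1$ is the only order that gives both stability at all local minima and quadratic convergence at zeros of $g$.

Two limitations remain. For a singular mixed Hessian we proved that non-minima are repulsive under constant regularizers, but not under a given vanishing rule. Also, repulsion in our sense asserts that escaping starting points exist arbitrarily close to the critical point. It does not assert that almost all starting points escape.

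\begin{thebibliography}{99}
\bibitem{AK} P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems Control Lett.}, 55:573--577, 2006.
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.
\bibitem{Bakhurin} S. Bakhurin, R. Hildebrand, M. Alkousa, A. Titov, and N. Yudin. Optimization in complex spaces with the mixed Newton method. \emph{J. Global Optim.}, 2024. arXiv:2207.04265.
\bibitem{BGS} R. Behling, D. S. Gon\c{c}alves, and S. A. Santos. Local convergence analysis of the Levenberg--Marquardt framework for nonzero-residue nonlinear least-squares problems under an error bound condition. \emph{J. Optim. Theory Appl.}, 183:1099--1122, 2019.
\bibitem{BL} J. Bochnak and S. \L ojasiewicz. A converse of the Kuiper--Kuo theorem. In \emph{Proceedings of Liverpool Singularities Symposium I}, Lecture Notes in Math. 192. Springer, 1971.
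\bibitem{DNL} A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. In \emph{ICLR}, 2023.
\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
\bibitem{FP} C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. \emph{Proc. Natl. Acad. Sci. USA}, 75:4673--4674, 1978.
\bibitem{KMP} K. Kurdyka, T. Mostowski, and A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.}, 152:763--792, 2000.
\bibitem{Loj} S. \L ojasiewicz. \emph{Ensembles semi-analytiques}. IHES, 1965.
\bibitem{MP} U. Maas and S. B. Pope. Simplifying chemical kinetics: intrinsic low-dimensional manifolds in composition space. \emph{Combust. Flame}, 88:239--264, 1992.
\bibitem{Mishchenko} K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. \emph{SIAM J. Optim.}, 33, 2023.
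\bibitem{Polyak} R. A. Polyak. Regularized Newton method for unconstrained convex optimization. \emph{Math. Program.}, 120:125--145, 2009.
\bibitem{RB} Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.
\bibitem{YF} N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg--Marquardt method. \emph{Computing Suppl.}, 15:239--249, 2001.
\bibitem{Yudin} N. Yudin, R. Hildebrand, S. Bakhurin, A. Degtyarev, A. Lisachenko, I. Kuruzov, A. Semenov, and M. Alkousa. Mixed Newton method for optimization in complex spaces. arXiv:2407.20367, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

We use the following facts about globally subanalytic sets and maps \cite{DM}.
\begin{itemize}
\item They are closed under images and under taking minima, and they admit cell decomposition and choice functions.
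\item A function of one variable either vanishes for small $\rho>0$, or is asymptotic to a nonzero multiple of a rational power of $\rho$ as $\rho\to0^+$.
\item In a family of functions of one variable, every member is $C^1$ and monotone on the intervals left after removing a uniformly bounded number of points.
\end{itemize}
The next lemma is a variant of the finiteness of characteristic exponents, due to Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. We include a proof of the form that we need.

\begin{lemma}\label{gap}
Let $\nu>0$ be irrational and $C_2>0$. No point $z\ne0$ sufficiently close to $0$ satisfies both
\[
\|z\|^\nu\le-u(z)\le4\|z\|^\nu\qquad\text{and}\qquad\|z\|\,\|r(z)\|\le C_2|u(z)|.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the set of points of a small closed ball at which $u<0$ and the second inequality holds. Let $S\subset\mathbb R^2$ be its image under $z\mapsto(\rho,\sigma)=(\|z\|,-u(z))$. Over small $\rho>0$, the set $S$ is a finite union of graphs and bands, whose bounding functions vanish or have rational leading exponents. Choose $0<\nu_1<\nu<\nu_2$ such that $[\nu_1,\nu_2]$ contains none of these exponents. For small $\rho$ the region $\rho^{\nu_2}\le\sigma\le\rho^{\nu_1}$ is then either disjoint from $S$, which proves the lemma, or contained in $S$.

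In the second case choose a subanalytic preimage $z(\rho,\sigma)\in Z$. For fixed $\rho$, the interval $[\rho^{\nu_2},\rho^{\nu_1}]$ splits into a bounded number of pieces on which all real coordinates of $z(\rho,\cdot)$ are $C^1$ and monotone. Each piece traces a curve of length $O(\rho)$. The gradient of $\log|u|$ has norm at most $2C_2/\rho$ on this curve, so $\log\sigma$ varies by $O(1)$ on each piece. This gives $(\nu_2-\nu_1)|\log\rho|=O(1)$ as $\rho\to0$, a contradiction.
\end{proof}

\end{document}
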